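# A SHORT PROOF OF THE OPTIMAL SCALING OF MALA FOR NONLINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

Breyer, Piccioni and Scarlatti [*Ann. Appl. Probab.* **14** (2004) 1479–1505] obtained a diffusion limit for the Metropolis-adjusted Langevin algorithm, started in equilibrium and run with proposal variance of order $N^{-1/3}$, on an $N$-dimensional mean field posterior whose potentials have bounded derivatives and whose interaction is bounded. We give an elementary proof of their theorem, under the same hypotheses and with the same constants. A symmetry argument removes the interaction from the acceptance probability. A coupling then exhibits any fixed set of components as a perturbed Euler scheme run on a random clock. No generators, tightness criteria or moderate deviations are needed.

**1. Introduction.** Suppose that one observation

$$y_0=\frac1N\sum_{i=1}^N H(x_i)+\frac{\varepsilon}{\sqrt N}$$

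is available on real weights $x_1,\dots,x_N$, with $H$ bounded and $\varepsilon$ standard Gaussian. If the weights are a priori independent with a positive density $\mu$, their posterior density is

$$\pi_N(x)\propto\exp\bigg(\sum_{i=1}^N U(x_i)-\frac1{2N}\Big(\sum_{i=1}^N H(x_i)\Big)^2\bigg),\tag{1}$$

where $U=y_0H+\log\mu$. In particular, $e^U$ is integrable. The function $m\mapsto\int He^{U-mH}/\int e^{U-mH}$ is bounded, and its derivative is minus a variance, so it has exactly one fixed point $m$. The limiting density of a single weight is

$$\pi\propto e^{\psi},\qquad \psi=U-mH.$$

Writing $\pi(f)$ for the mean of $f$ under $\pi$, we have $\pi(H)=m$.

The Metropolis-adjusted Langevin algorithm (MALA) for (1) is built from the map

$$Y(x,w)=x+\sigma w+\frac{\sigma^2}2 b(x),\qquad b=\nabla\log\pi_N.$$

Let $q_N(x,\cdot)$ be the density of $Y(x,W)$ for $W$ standard Gaussian in $\mathbb R^N$, and put

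$$\Gamma(x,y)=\log\frac{\pi_N(y)q_N(y,x)}{\pi_N(x)q_N(x,y)},\qquad G(x,w)=\Gamma(x,Y(x,w)).$$

Take standard Gaussian vectors $W_j$ and uniform variables $\xi_j$ on $[0,1]$, independent of each other and of $X_0$. At step $j$ the algorithm proposes $Y_j=Y(X_j,W_j)$ and sets

$$X_{j+1}=X_j+A_j(Y_j-X_j),\qquad A_j=\mathbb 1\{\xi_j<e^{G(X_j,W_j)}\}.\tag{2}$$

This chain leaves $\pi_N$ invariant. Its dependence on $N$ is suppressed in the notation.

Roberts and Rosenthal [12] found how $\sigma$ should depend on $N$ for i.i.d. targets. Our purpose is to give a simple proof of the following extension, which is Theorem 1 of Breyer, Piccioni and Scarlatti [4].

THEOREM 1 (Diffusion limit). *In the model above, assume:*

(HP) *$H$ is bounded, all derivatives of $H$ and $U$ are bounded, and $U(x)\to-\infty$ as $|x|\to\infty$.*

*Let $X_0\sim\pi_N$ and $\sigma^2=\ell^2N^{-1/3}$, with $\ell>0$. Define $\tau\ge0$, $a$ and $v$ by*

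$$\tau^2=\frac1{144}\,\pi\big(9\psi'^2\psi''^2+18\psi'\psi''\psi'''+15\psi'''^2\big),\qquad a=2\Phi(-\ell^3\tau/2),\qquad v=\ell^2a,\tag{3}$$

*where $\Phi$ is the standard normal distribution function. Then, for all $k\geq1$ and $T>0$, as $N\to\infty$,*

$$\big(X^1_{[tN^{1/3}]},\dots,X^k_{[tN^{1/3}]}\big)_{t\le T}\Longrightarrow\big(Z^1_{vt},\dots,Z^k_{vt}\big)_{t\le T}\tag{4}$$

*in $D([0,T],\mathbb R^k)$, where the $Z^i$ are independent copies of the solution of*

$$dZ_t=\tfrac12\psi'(Z_t)\,dt+dB_t\tag{5}$$

*with $Z_0\sim\pi$. Moreover, $\mathbb P(X_{j+1}=Y_j)\to a$ for every $j$.*

The constant $\tau$ is the one in [4]. Formula (43) there has two further terms, but both contain the factor $\pi(H''+H'\psi')=\int(H'\pi)'=0$. Also $\tau>0$. Indeed, the integrand in (3) equals $6\psi'''^2+9(\psi'''+\psi'\psi'')^2$, and $\psi'''\equiv0$ would make the bounded function $\psi'$ constant, contradicting the integrability of $e^\psi$. Hence $v$ is proportional to $a|\Phi^{-1}(a/2)|^{2/3}$, which leads as in [4, 12] to the rule of tuning the acceptance rate to about $0.574$.

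The proof in [4], the only one we know for this theorem, computes the Taylor coefficients of $G$ in $\sigma$ through order six, including all interaction terms, and bounds a remainder of order seven. It controls them by Esseen's inequality, combinatorial moment bounds and a moderate deviation principle, and concludes by convergence of generators. For product targets it is now understood that the third order coefficient suffices, because the mean of the log-acceptance ratio is determined by its variance. See Beskos et al. [1], Vogrinc and Kendall [13], and Dobson, Sanz-Serna and Zygalakis [6]. We borrow this device in Lemma 4. It does not address the interaction or the convergence of paths, which we handle by two observations.

First, the interaction need not be expanded at all. It enters through one scalar statistic. The increment of this statistic under the product proposal has small variance, and its mean over accepted moves is zero by reversibility. This reduces the acceptance probability to that of the product target (Section 2).

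Second, with probability tending to one, erasing the noise of $k$ components from the acceptance test changes *none* of the first $TN^{1/3}$ decisions. We may therefore take each decision first and, when it is positive, supply these components with the next increment of a Brownian motion. They then follow an Euler scheme for (5), up to a small error in the drift, and it remains only to count the accepted moves (Section 3).

Several ingredients have precedents. Beskos, Roberts and Stuart [2] transferred acceptance rates through a change of measure, for proposals that use only the product reference law. The $L^1$ view of the Metropolis rule comes from Billera and Diaconis [3] and was applied to MALA in [5]. Leaving one component out of the acceptance ratio goes back to [11, 12]. Comparison with an Euler scheme underlies [8, 10], where it is carried out through a martingale invariance principle. The chain of accepted moves is used in [9], and our construction of the noise is a form of Doob's optional skipping [7].

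No result of these papers is assumed. We use the strong law of large numbers, Lyapunov's central limit theorem, Doob's maximal inequality, and the strong solvability of (5), whose drift is Lipschitz. Appendix A contains the few facts needed about $\pi_N$, and Appendix B contains two Taylor estimates. Only four derivatives of $U$ and $H$ are used.

**2. A law of large numbers for the acceptance probability.** Let $\alpha_N(x)=\mathbb E[1\wedge e^{G(x,W)}]$ be the probability of accepting a move from $x$. We show that it is asymptotically constant.

PROPOSITION 2 (Acceptance probability). *Under the assumptions of Theorem 1, $\pi_N(|\alpha_N-a|)\to0$.*

These assumptions are in force from now on, and $N$ is so large that $N\geq k$ and $\sigma\le1$. The letter $C$ denotes constants depending only on $U,H,\ell,k$ and $T$. Set

$$S(x)=\frac1{\sqrt N}\sum_{i=1}^N\big(H(x_i)-m\big),$$

so that

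$$b_i(x)=U'(x_i)-H'(x_i)\frac1N\sum_{j=1}^NH(x_j)=\psi'(x_i)-\frac{S(x)}{\sqrt N}H'(x_i).\tag{6}$$

Proposition 3 in Appendix A shows, by completing a square, that $\pi_N=\rho\,\pi^{\otimes N}$ with

$$\rho\le C,\qquad|\rho(y)-\rho(x)|\le C|S(y)-S(x)|,\qquad\pi_N(|S|)\le C.\tag{7}$$

We write $q^0_N$ and $\alpha^0_N$ for the proposal density and the acceptance probability of the MALA with target $\pi^{\otimes N}$ and the same $\sigma$.

PROOF OF PROPOSITION 2. Lemma 4 in Appendix B gives $\pi^{\otimes N}(|\alpha_N^0-a|)\to0$. Since $\rho\le C$, the same holds under $\pi_N$. It therefore suffices to prove

$$\pi_N(|\alpha_N-\alpha_N^0|)\le C\sigma.\tag{8}$$

Consider the following probability densities of a pair $(x,y)$:

$$F=\pi_N(x)q_N(x,y),\qquad F^0=\pi^{\otimes N}(x)q^0_N(x,y),\qquad F^1=\pi_N(x)q_N^0(x,y)=\rho(x)F^0.$$

Write $\mathcal MF(x,y)=F(x,y)\wedge F(y,x)$ and $J=\mathcal MF^0$. The Metropolis rule says that

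$$\pi_N(x)\alpha_N(x)=\int\mathcal MF\,dy,\qquad\pi_N(x)\alpha^0_N(x)=\int\rho(x)J\,dy.$$

Now $\|\mathcal MF-\mathcal MF^1\|_1\le2\|F-F^1\|_1$, while $\mathcal MF^1$ lies between $\rho(x)J$ and $\rho(y)J$. With $D=S(y)-S(x)$, we obtain from (7)

$$\pi_N(|\alpha_N-\alpha_N^0|)\le2\|F-F^1\|_1+C\iint|D|\,J.\tag{9}$$

Two Gaussian densities with covariance $\sigma^2I$ and means at distance $\delta$ have $L^1$ distance $4\Phi(\delta/(2\sigma))-2\le\delta/\sigma$. By (6), the means of $q_N(x,\cdot)$ and $q^0_N(x,\cdot)$ are at distance at most $C\sigma^2|S(x)|$. Hence

$$\|F-F^1\|_1\le C\sigma\,\pi_N(|S|)\le C\sigma.$$

For the last term of (9), note that $J$ is symmetric and $D$ is antisymmetric, so $\iint DJ=0$. Let $c$ be the mean of $D$ under $F^0$. Since $J\le F^0$,

$$\Big(\iint|D|J\Big)^2\le\iint D^2J\le\iint(D-c)^2J\le\iint(D-c)^2F^0.$$

Under $F^0$ the pairs $(x_i,y_i)$ are i.i.d., so the right-hand side is the variance of $H(y_1)-H(x_1)$. This is at most $C\sigma^2$, because $H'$ and $\psi'$ are bounded. Thus (8) holds. □

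**3. Proof of Theorem 1.** By stationarity and Proposition 2,

$$\mathbb P(X_{j+1}=Y_j)=\pi_N(\alpha_N)\to a.$$

To prove (4), put $n=[TN^{1/3}]$, so that $n\sigma^2\le\ell^2T$. For $w\in\mathbb R^N$, let $w^\circ$ be $w$ with its first $k$ components replaced by zero. Lemma 5 in Appendix B shows, by differentiating $\Gamma$ once, that

$$\sup_x\mathbb E|G(x,W)-G(x,W^\circ)|\le CN^{-5/12}.\tag{10}$$

*The coupling.* Take, all independent, $X_0\sim\pi_N$, uniform variables $\xi_j$, standard Gaussian vectors $V_j\in\mathbb R^N$, and a $k$-dimensional Brownian motion $B$. Start a clock at $\theta_0=0$. Given $X_j$ and $\theta_j$, define

$$I_j=\mathbb 1\{\xi_j<e^{G(X_j,V_j^\circ)}\},\qquad\theta_{j+1}=\theta_j+\sigma^2I_j,\qquad\eta_j=\frac{B_{\theta_j+\sigma^2}-B_{\theta_j}}{\sigma}.$$

If $I_j=0$, let $W_j=V_j$. If $I_j=1$, let $W_j$ be $V_j$ with its first $k$ components replaced by $\eta_j$. In both cases $W_j^\circ=V_j^\circ$. Finally, compute $A_j$ and $X_{j+1}$ by the true rule (2).

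We check that $(X_j)$ is exactly the MALA. Let $\mathcal F_j$ be generated by $X_0$ and $(W_r,\xi_r)_{r<j}$, so that $X_j$ and $\theta_j$ are $\mathcal F_j$-measurable. The first $j$ steps use $B$ only up to time $\theta_j$. More precisely, for each of the finitely many values $s$ of $\theta_j$, the intersection of $\{\theta_j=s\}$ with an event of $\mathcal F_j$ is determined by $X_0$, $(V_r,\xi_r)_{r<j}$ and $(B_u)_{u\le s}$. So, given $\mathcal F_j$, the variables $V_j,\eta_j,\xi_j$ are independent, the first two standard Gaussian and the third uniform. Conditioning further on $(V_j^\circ,\xi_j)$ fixes $I_j$ and leaves both candidates for the first $k$ components of $W_j$ standard Gaussian. Therefore $W_j$ is standard Gaussian, and $W_j$, $\xi_j$ and $\mathcal F_j$ are independent, as required.

Since $u\mapsto1\wedge e^u$ is 1-Lipschitz, integrating out $\xi_j$ and using (10) gives $\mathbb P(A_j\ne I_j)\le CN^{-5/12}$. Hence the event

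$$\Omega_N=\{A_j=I_j\text{ for all }j<n\}$$

has probability at least $1-CN^{-1/12}$.

*The clock.* On $\Omega_N$, for $j\le n$,

$$\theta_j-a\sigma^2j=\sigma^2\sum_{r<j}\big(A_r-\alpha_N(X_r)\big)+\sigma^2\sum_{r<j}\big(\alpha_N(X_r)-a\big).$$

The first sum is an $(\mathcal F_j)$-martingale with increments bounded by one. Doob's inequality, stationarity and Proposition 2 give

$$\mathbb E\Big[\mathbb 1_{\Omega_N}\max_{j\le n}|\theta_j-a\sigma^2j|\Big]\le2\sigma^2\sqrt n+\ell^2T\,\pi_N(|\alpha_N-a|)\to0.$$

As $|a\sigma^2[tN^{1/3}]-vt|\le\sigma^2$, it follows that

$$\delta_N:=\sup_{t\le T}|\theta_{[tN^{1/3}]}-vt|\to0\quad\text{in probability}.\tag{11}$$

*The paths.* For $i\le k$, let $\hat Z^i$ solve (5) with driving motion $B^i$ and initial value $X_0^i$. Put

$$\omega(\delta)=\delta+\sup\{|B_s-B_u|:\ s,u\in[0,\ell^2T],\ |s-u|\le\delta\}.$$

The law of $\omega$ does not depend on $N$, and $\omega(\delta)\downarrow0$ almost surely as $\delta\downarrow0$. Since $\psi'$ is bounded, $C\omega$ is a modulus of continuity for $\hat Z^i$ on $[0,\ell^2T]$. On $\Omega_N$, for $j<n$,

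$$\begin{aligned}X^i_{j+1}-X^i_j&=B^i_{\theta_{j+1}}-B^i_{\theta_j}+\frac12\int_{\theta_j}^{\theta_{j+1}}b_i(X_j)\,ds,\\ \hat Z^i_{\theta_{j+1}}-\hat Z^i_{\theta_j}&=B^i_{\theta_{j+1}}-B^i_{\theta_j}+\frac12\int_{\theta_j}^{\theta_{j+1}}\psi'(\hat Z^i_s)\,ds.\end{aligned}$$

The noise cancels on subtraction. By (6) and the Lipschitz property of $\psi'$, the errors $e_j=|X_j^i-\hat Z^i_{\theta_j}|$ satisfy

$$e_0=0,\qquad e_{j+1}\le(1+C\sigma^2)e_j+C\sigma^2\Big(\omega(\sigma^2)+\frac{|S(X_j)|}{\sqrt N}\Big).$$

We iterate this, using $n\sigma^2\le\ell^2T$, and then replace $\theta_{[tN^{1/3}]}$ by $vt$. On $\Omega_N$ this yields

$$\max_{i\le k}\,\sup_{t\le T}\big|X^i_{[tN^{1/3}]}-\hat Z^i_{vt}\big|\le C\bigg(\omega(\sigma^2)+\frac{\sigma^2}{\sqrt N}\sum_{j<n}|S(X_j)|+\omega(\delta_N)\bigg).\tag{12}$$

The middle term has mean $O(N^{-1/2})$ by stationarity and (7). By (11) and $\mathbb P(\Omega_N)\to1$, the left-hand side of (12) therefore tends to zero in probability.

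Finally, $B$ is independent of $X_0$, and the law of $(X_0^1,\dots,X_0^k)$ tends to $\pi^{\otimes k}$ in total variation by Proposition 3. So the law of $(\hat Z^1,\dots,\hat Z^k)$ tends in total variation to that of $(Z^1,\dots,Z^k)$. Since the uniform distance dominates the Skorokhod distance, (4) follows. □

## APPENDIX A

Here we compare $\pi_N$ with $\pi^{\otimes N}$. Formula (13) below also appears in Appendix A of [4], where it leads to entropy and moderate deviation estimates. We need only that it defines a bounded Lipschitz function of $S$.

PROPOSITION 3 (Comparison with the product law). *The density $\rho=\pi_N/\pi^{\otimes N}$ satisfies (7). The marginal of $\pi_N$ on the first $k$ components is within $CN^{-1/2}$ of $\pi^{\otimes k}$ in total variation.*

PROOF. The exponent in (1) equals $\sum_i\psi(x_i)-S(x)^2/2+Nm^2/2$. Thus

$$\rho=c_N^{-1}e^{-S^2/2},\qquad c_N=\pi^{\otimes N}(e^{-S^2/2}).\tag{13}$$

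Since $\pi(H)=m$, we have $\pi^{\otimes N}(S^2)=\operatorname{Var}_\pi H$, and Jensen's inequality gives $c_N\ge\exp(-\frac12\operatorname{Var}_\pi H)$. The functions $e^{-s^2/2}$ and $|s|e^{-s^2/2}$ are bounded by one, which proves all three bounds in (7).

Changing $x_1,\dots,x_k$ changes $S$, and hence $\rho$, by at most $CN^{-1/2}$. Integrating out the other components, we see that the density of the marginal with respect to $\pi^{\otimes k}$ has oscillation at most $CN^{-1/2}$. It has mean one, so it is uniformly within $CN^{-1/2}$ of one. □

## APPENDIX B

Expanding the squares in the two Gaussian densities gives, with $L=\log\pi_N$ and $b=\nabla L$,

$$\Gamma(x,y)=L(y)-L(x)-\frac12\langle y-x,\,b(x)+b(y)\rangle-\frac{\sigma^2}8\big(|b(y)|^2-|b(x)|^2\big).\tag{14}$$

The same formula holds for the MALA with any other smooth log-density $L$. Our first lemma is the classical i.i.d. computation of [12], shortened by the identity $\mathbb Ee^\gamma=1$ as in [13], Section 3.

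LEMMA 4. *As $N\to\infty$, $\pi^{\otimes N}(|\alpha_N^0-a|)\to0$.*

PROOF. For the target $\pi^{\otimes N}$, the log-acceptance ratio is $\sum_i\gamma(x_i,w_i)$. Here, for real $x$ and $w$ and with $h=\sigma w+\sigma^2\psi'(x)/2$,

$$\gamma(x,w)=\Big[\psi(x+h)-\psi(x)-\frac h2\big(\psi'(x)+\psi'(x+h)\big)\Big]-\frac{\sigma^2}8\Big[\psi'(x+h)^2-\psi'(x)^2\Big].$$

Since $\psi'$ is bounded, $|\gamma|\le C(1+|w|)$. By Taylor's formula, uniformly in $x$, the first bracket is $-h^3\psi'''(x)/12+O(h^4)$ and the second is $2h\psi'(x)\psi''(x)+O(h^2)$. Hence $\gamma=\sigma^3g+R$, where

$$g(x,w)=-\frac1{12}\big(\psi'''(x)w^3+3\psi'(x)\psi''(x)w\big),\qquad|R(x,w)|\le C\sigma^4(1+w^4).$$

Let $x\sim\pi$ and $w\sim N(0,1)$ be independent. Then $\mathbb E(g\mid x)=0$, and $\mathbb Eg^2=\tau^2$ by (3). If $q$ is the one-dimensional proposal density, then

$$\mathbb Ee^\gamma=\iint\pi(y)q(y,x)\,dx\,dy=1.$$

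Moreover, $|e^\gamma-1-\gamma-\gamma^2/2|\le|\gamma|^3e^{|\gamma|}$, and the right-hand side has mean $O(\sigma^9)$ by the preceding bounds. Therefore

$$\mathbb ER=\mathbb E\gamma=-\tfrac12\mathbb E\gamma^2+O(\sigma^9)=-\tfrac12\sigma^6\tau^2+O(\sigma^7).$$

Now take i.i.d. copies $(x_i,w_i)$ of $(x,w)$ and put $s=\ell^3\tau$. As $N\sigma^6=\ell^6$, the sum $\sum_{i\le N}R(x_i,w_i)$ has mean $-s^2/2+O(\sigma)$ and variance $O(N\sigma^8)=O(\sigma^2)$. Since $1\wedge e^u$ is 1-Lipschitz, $\alpha_N^0$ is within $O(\sigma)$, in $L^1(\pi^{\otimes N})$, of

$$\mathbb E\bigg[1\wedge\exp\Big(\frac{\ell^3}{\sqrt N}\sum_{i=1}^Ng(x_i,w_i)-\frac{s^2}2\Big)\ \bigg|\ x_1,x_2,\dots\bigg].\tag{15}$$

Given $(x_i)$, the variables $g(x_i,w_i)$ are independent and centered, with uniformly bounded third absolute moments. By the strong law, the average of their conditional variances tends to $\tau^2>0$ almost surely. Lyapunov's theorem then shows that (15) converges almost surely to

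$$\mathbb E\big[1\wedge e^{sw-s^2/2}\big]=\mathbb P(w>s/2)+\mathbb E\big[e^{sw-s^2/2};\,w\le s/2\big]=2\Phi(-s/2)=a.$$

Bounded convergence completes the proof. □

LEMMA 5. *For all $x,w\in\mathbb R^N$,*

$$|G(x,w)-G(x,w^\circ)|\le C\sigma^3\big(1+\|w\|_\infty^3\big).$$

*Consequently, (10) holds.*

PROOF. The first expression for $b_i$ in (6) and (HP) give, for all $x,u\in\mathbb R^N$ and $i\le N$,

$$\Big|\frac{d^r}{dt^r}b_i(x+tu)\Big|\le C\|u\|_\infty^r,\qquad r=0,1,2.\tag{16}$$

Differentiating (14) and using $\partial_ib_j=\partial_jb_i$, we find

$$\frac{\partial\Gamma}{\partial y_i}(x,y)=\frac12\Big[b_i(y)-b_i(x)-\langle\nabla b_i(y),y-x\rangle\Big]-\frac{\sigma^2}4\langle\nabla b_i(y),b(y)\rangle.$$

Up to sign, the bracket is the remainder of the first order Taylor expansion of $b_i$ at $y$. So (16) yields

$$\Big|\frac{\partial\Gamma}{\partial y_i}(x,y)\Big|\le C\big(\|y-x\|_\infty^2+\sigma^2\big).$$

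On the segment from $Y(x,w^\circ)$ to $Y(x,w)$ we have $\|y-x\|_\infty\le C\sigma(1+\|w\|_\infty)$. Only $k$ components move along this segment, each by at most $\sigma\|w\|_\infty$. Integrating along it proves the stated inequality.

Finally, $\sigma^3=\ell^3N^{-1/2}$, and Jensen's inequality gives

$$\mathbb E\|W\|_\infty^3\le\Big(\sum_{i=1}^N\mathbb E|W^i|^{36}\Big)^{1/12}=CN^{1/12}.$$

This proves (10). □
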